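\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\title{Data Reconstruction: Identifiability from Commuting Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Wang, Qian and Lei proved that, under an interpolation condition, a KKT point of a two-layer network with activation $t^\alpha$, $\alpha\ge3$, determines a moment tensor of the training set. If the active samples are linearly independent unit vectors, they can be recovered from this tensor. We give a shorter, self-contained proof. The first assertion follows from reading the kernel matrix as a Gram matrix of tensors. The second follows from contracting the moment tensor with two vectors in both orders and comparing the results. The argument uses no polarization, genericity, eigenvalues or determinants. It also shows that a unit vector is an active sample, up to an unavoidable sign, exactly when its backpropagated signal lies in the column space of the first-layer weights.
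\end{abstract}

\section{Introduction}

The weights of a trained classifier can reveal the examples it was trained on. The attack of \citet{haim} finds such examples by fitting the Karush--Kuhn--Tucker (KKT) equations of a maximum-margin problem, which describe the limiting direction of gradient flow for homogeneous networks \citep{lyu,ji}. A good fit is informative only if the equations single out the data. The main identifiability theorem of \citet[Theorem~4.1]{shen} shows that they do for two-layer networks with a power activation of degree at least three, under a rank condition on the neurons. Its proof first interpolates a polynomial map and polarizes it to obtain a tensor. It then decomposes that tensor by diagonalizing two random slices. We ask how much of each stage is needed.

\medskip
\textit{Question 1. From weights to tensor: Can the tensor be read directly from the KKT equations?}
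\medskip

It can. Stationarity lists the inner products of each contraction of the tensor with the tensor powers of the neurons, and the rank condition says that these powers span.

\medskip
\textit{Question 2. From tensor to samples: Can the samples be identified without a spectral argument?}
\medskip

They can. Contracting the tensor with a dual vector of a sample leaves a pure power of that sample. Since contractions commute, any nonzero pure power obtained by contraction must point along a sample.

\medskip
This note offers the following.
\begin{itemize}
\item A proof of the identifiability theorem in two short steps, with no added hypothesis and no appeal to a tensor uniqueness theorem. It is given in full in Appendix~\ref{app:proof}.
\item A deterministic description of the active samples and their coefficients by a single equation, which can be written in terms of either the tensor or the weights.
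\end{itemize}
The sample splitting algorithm of \citet{shen} is a separate contribution, which we do not revisit.

\section{Related Work}

\textbf{Dataset reconstruction.}
The theorem proved here, and its division into two stages, are due to \citet{shen}. We know of no other published proof. \citet{refael} show that for ReLU networks the KKT objective can have infinitely many global minimizers when no prior is imposed.

\textbf{Subspace tests.}
The factorization of a weight gradient into inputs and backpropagated signals underlies exact gradient inversion \citep{spear,dager}. \citet{tansley} read the span of the data from the first-layer update. The closest precedent for our column-space test is \citet[Section~4]{tc}, who characterize active samples by a subspace test on the second-layer update of a deep network. They assume non-polynomial activations and weight decay towards a random reference, and they argue by a dimension count.

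\textbf{Uniqueness of tensor decompositions.}
It is classical that a decomposition with linearly independent components is unique. The usual proof, which \citet{shen} follow in their appendix, is the simultaneous diagonalization associated with Jennrich \citep{harshman,lra}. One can also invoke the theorem of \citet{kruskal} or the structure theory of higher-degree forms \citep{harrison}, factor the Hessian determinant \citep{kayal}, or argue with matrix ranks \citep[Appendix~B]{ko}. Looking for pure powers in the range of a flattening, as we do, is the idea of Sylvester's catalecticant method; see \citet{oo} and \citet{kp}. We claim neither that idea nor the uniqueness statement. Our contribution is the short argument, in which the second stage reduces to the identity~\eqref{eq:key}.

\section{Problem Setup}

\textbf{Setup.}
The data are $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $i\in[n]$. The network is
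\[
\Phi(x)=\sum_{j=1}^m a_j(W_j^\top x)^\alpha ,
\]
where $\alpha$ is a positive integer, $a\in\R^m$, and $W\in\R^{m\times d}$ has rows $W_j^\top$.

\textbf{KKT conditions.}
Let $(a,W)$ be a KKT point, with multipliers $\lambda_i\ge0$, for minimizing $\frac12(\|a\|^2+\|W\|_F^2)$ subject to $y_i\Phi(x_i)\ge1$ for all $i$. Put $b_i:=\lambda_iy_i$, and let $S:=\{i:b_i\ne0\}$ be the active set. We use only stationarity in $W$:
\begin{equation}\label{eq:kkt}
W_j=\alpha a_j\sum_{i\in S}b_i(W_j^\top x_i)^{\alpha-1}x_i,\qquad j\in[m].
\end{equation}

\textbf{The sign symmetry.}
Replacing $(x_i,y_i)$ by $(-x_i,(-1)^\alpha y_i)$ leaves the margin problem unchanged. Hence no method can distinguish a component $(x_i,b_i)$ from its \emph{mirror image} $(-x_i,(-1)^\alpha b_i)$, and recovery must be understood modulo this symmetry. The statement in \citet{shen} leaves this implicit; their proof also finds each unit vector only up to sign.

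\section{Identifiability of Two-Layer Networks}

As in \citet{shen}, define
\[
\T:=\sum_{i\in S}b_i\,x_i^{\otimes\alpha},\qquad
K_{pq}:=(W_p^\top W_q)^{\alpha-1},\qquad
N:=\binom{d+\alpha-2}{\alpha-1}.
\]
Their proof studies the nonlinear map obtained by contracting $\alpha-1$ indices of $\T$. We contract one index, which gives the linear map
\[
u\longmapsto \T u:=\sum_{i\in S}b_i(x_i^\top u)\,x_i^{\otimes(\alpha-1)},
\]
and ask when its value is a pure power:
\begin{equation}\label{eq:pure}
\T u=z^{\otimes(\alpha-1)},\qquad u,z\in\R^d,\quad\|z\|_2=1.
\end{equation}

\subsection{Linear and quadratic activations}

For $\alpha=1$, equation~\eqref{eq:pure} does not involve the direction of $z$. For $\alpha=2$, every unit vector in the range of the matrix $\T$ occurs in a solution. So the equation cannot separate samples in these degrees, in agreement with the negative results of \citet[Section~4]{shen}.

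\subsection{Homogeneous polynomial activations of higher degree}

From degree three on, the equation isolates the samples. To state it in terms of the weights, let $g(z)\in\R^m$ be the gradient of the output with respect to the hidden preactivations at input $z$, so that $g(z)_j=\alpha a_j(W_j^\top z)^{\alpha-1}$.

\begin{theorem}[Explicit form of Theorem~4.1 of \citealp{shen}]\label{thm:main}
Let $\alpha\ge3$, and let $(a,W)$ be a KKT point with $\rank K=N$.
\begin{enumerate}
\item[(i)] The weights $(a,W)$ determine $\T$ uniquely. For a unit vector $z$, equation~\eqref{eq:pure} is equivalent to $Wu=g(z)$.
\item[(ii)] Suppose that the active samples are linearly independent unit vectors. As $(u,z)$ ranges over the solutions of~\eqref{eq:pure}, the pair
\[
\bigl(z,\ 1/(z^\top u)\bigr)
\]
is well defined and ranges over exactly the components $(x_i,b_i)$, $i\in S$, and their mirror images. Thus the active components are recovered from $\T$ up to order and the sign symmetry.
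\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
\emph{Step 1.} Equation~\eqref{eq:kkt} gives the inner products of $\T u$ with the tensors $W_j^{\otimes(\alpha-1)}$. Their Gram matrix is $K$, so they span the symmetric tensors.

\emph{Step 2.} A suitably scaled dual vector $u_i$ of $x_i$ satisfies $\T u_i=x_i^{\otimes(\alpha-1)}$. For any solution $(u,z)$, the equality $(\T u)u_i=(\T u_i)u$ reads
\begin{equation}\label{eq:key}
(z^\top u_i)\,z^{\otimes(\alpha-2)}=(x_i^\top u)\,x_i^{\otimes(\alpha-2)}.
\end{equation}
For some $i$ the right side is nonzero. Comparing directions gives $z=\pm x_i$, and comparing scalars gives $b_i$. Appendix~\ref{app:proof} supplies the details.
\end{proof}

\textbf{Remark.}
The word ``independent'' in the original statement means linearly independent, as in its proof. The words ``almost surely'' refer to two auxiliary random vectors drawn in that proof. Part~(ii) has no exceptional event. The original proof also yields a randomized numerical procedure. So that this is not lost, Appendix~\ref{app:compute} derives it from~\eqref{eq:pure} in a few lines.

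\section{Discussion}

The two proofs compare as follows.

\begin{center}
\begin{tabular}{@{}p{0.15\textwidth}p{0.47\textwidth}p{0.29\textwidth}@{}}
\toprule
Task & \citet{shen} & This note\\
\midrule
Tensor & Interpolate a polynomial map, pass to a scalar form, polarize & One spanning family\\
Samples & Draw two random slices, compress to their range, invert one, separate the eigenvalues, diagonalize, map back & The directions in~\eqref{eq:key}\\
Coefficients & Evaluate $\T$ at each recovered sample & The scalars in~\eqref{eq:key}\\
\bottomrule
\end{tabular}
\end{center}

The last row also repairs a detail. The original proof takes $\T(x_k,\dots,x_k)=\sum_i b_i(x_i^\top x_k)^\alpha$ as the value of $b_k$, but the terms with $i\ne k$ need not vanish for non-orthogonal samples. The formula in Theorem~\ref{thm:main} needs no orthogonality.

Step~2 also needs less than the non-spectral alternatives. The Hessian route requires a reduction to the span of the samples, a determinant formula and the uniqueness of its linear factors. The rank route requires control of the rank of a combination of rank-one matrices. Here one identity gives both the sample and its coefficient. It also explains the threshold $\alpha\ge3$: an index must remain after two contractions for the identity to carry a direction.

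We have not weakened the hypothesis $\rank K=N$, which is restrictive. With linearly independent samples it forces $|S|=d$. Appendix~\ref{app:scope} explains this and gives the version for fewer samples.

\appendix

\section{Proofs for Identifiability}

\subsection{Preliminaries and notation}

Tensors carry the entrywise inner product, so $\langle x^{\otimes k},w^{\otimes k}\rangle=(x^\top w)^k$. The symmetric tensors of order $\alpha-1$ on $\R^d$ form a space of dimension $N$. For a symmetric tensor $A$, we write $Au$ for the contraction of one index with $u$; thus $x^{\otimes k}u=(x^\top u)\,x^{\otimes(k-1)}$. Contractions commute:
\[
(\T u)u'=\sum_{i\in S}b_i(x_i^\top u)(x_i^\top u')\,x_i^{\otimes(\alpha-2)}=(\T u')u .
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
\textbf{Step 1: the tensor.}
Fix $u\in\R^d$. Taking the inner product of~\eqref{eq:kkt} with $u$ shows that $A=\T u$ solves
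\begin{equation}\label{eq:linear}
\alpha a_j\bigl\langle A,\,W_j^{\otimes(\alpha-1)}\bigr\rangle=W_j^\top u,\qquad j\in[m].
\end{equation}
The difference of two symmetric solutions is orthogonal to every $W_j^{\otimes(\alpha-1)}$; this holds also when $a_j=0$, since then $W_j=0$ by~\eqref{eq:kkt}. These tensors have Gram matrix $K$, of rank $N$, so they span the symmetric tensors and the difference is zero. Hence $(a,W)$ determines $\T u$ for every $u$, and therefore $\T$. Moreover, $z^{\otimes(\alpha-1)}$ equals $\T u$ exactly when it solves~\eqref{eq:linear}, that is, when $g(z)=Wu$.

\medskip
\textbf{Step 2: the components.}
By linear independence, for each $i\in S$ there is a vector $u_i$ orthogonal to the other active samples with $x_i^\top u_i=1/b_i$. Then $\T u_i=x_i^{\otimes(\alpha-1)}$. So for $s=\pm1$, the pair $(u,z)=(s^{\alpha-1}u_i,\,sx_i)$ solves~\eqref{eq:pure} and has $1/(z^\top u)=s^\alpha b_i$. Every component and its mirror image therefore occur.

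Conversely, let $(u,z)$ solve~\eqref{eq:pure}. Since $\T u\ne0$, some $i\in S$ has $x_i^\top u\ne0$. For this $i$,
\[
(z^\top u_i)\,z^{\otimes(\alpha-2)}=(\T u)u_i=(\T u_i)u=(x_i^\top u)\,x_i^{\otimes(\alpha-2)}.
\]
Contracting $\alpha-3$ further times with $x_i$ shows that the nonzero vector $(x_i^\top u)x_i$ is a multiple of $z$. Thus $z=sx_i$ with $s=\pm1$. The display now gives $x_i^\top u=s^{\alpha-1}/b_i$, so $1/(z^\top u)=s^\alpha b_i$.
\end{proof}

\section{Additional Remarks}

Nothing in this section is used in the proof above.

\subsection{Scope of the interpolation condition}\label{app:scope}

Let $V$ be the span of the active samples and $r:=\dim V$. By~\eqref{eq:kkt} the neurons lie in $V$. If they span a space of dimension $r'\le r$, then $\rank K\le\binom{r'+\alpha-2}{\alpha-1}$, and this bound is strictly increasing in $r'$. Hence $\rank K=N$ forces $r'=r=d$. In part~(ii), the active samples are therefore a basis of $\R^d$.

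When $r<d$, one may assume instead that $\rank K=\binom{r+\alpha-2}{\alpha-1}$. Then $V$ is the row space of $W$, and Theorem~\ref{thm:main} applies in the Euclidean space $V$, with $u,z\in V$.

\subsection{Computing the solutions}\label{app:compute}

Under the hypotheses of part~(ii), the solutions of~\eqref{eq:pure} can be listed by the classical spectral method \citep{lra}. Let
\[
M(v):=\sum_{i\in S}b_i(x_i^\top v)^{\alpha-2}x_ix_i^\top
\]
be the matrix obtained by contracting $\T$ with $v$ a total of $\alpha-2$ times. Then $M(v)u_i=(x_i^\top v)^{\alpha-2}x_i$. Draw independent standard Gaussian vectors $v,v'$. The active samples form a basis and almost surely none is orthogonal to $v$. So $M(v)$ is invertible, and
\[
M(v')M(v)^{-1}x_i=\rho_i^{\alpha-2}x_i,\qquad \rho_i:=\frac{x_i^\top v'}{x_i^\top v}.
\]
Given $v$, the vector $(\rho_i)_{i\in S}$ has a density, so the $|\rho_i|$ are almost surely distinct. The real unit eigenvectors of $M(v')M(v)^{-1}$ are then exactly the vectors $z=\pm x_i$. For each of them, $u=(z^\top v)^{\alpha-2}M(v)^{-1}z$ solves~\eqref{eq:pure}, and the coefficient is $1/(z^\top u)$.

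\end{document}
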